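\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\fI}{\mathfrak I}
\newcommand{\bu}{\mathbf u}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Secret key cost of symmetrization\\ and rigidity of local protocols on separable sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
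Two parties hold $n$ bipartite quantum systems of fixed local dimensions $d_A,d_B\ge2$. They share secret key but no entanglement, and public discussion is free. With asymptotically vanishing error, they want to make every input permutation invariant from the viewpoint of an adversary, while preserving the i.i.d.\ sources with single-copy state in a set $\fI$. We show that key rate $2\sup_{\sigma\in\fI}S(\sigma)$ always suffices. We prove that this rate is optimal among all protocols if $\fI$ is an open set of separable states or contains a neighbourhood of the maximally mixed state. The converse rests on a rigidity theorem: a separable operation which approximately preserves the i.i.d.\ sources near an interior separable state acts on that source, up to a small average error per system, as a permutation of the systems. The same theorem shows that storing an open set of separable sources by local operations and classical communication requires quantum memory at the local Schumacher rates, although $O(\log n)$ qubits suffice with global operations.
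\end{abstract}

\section{Introduction}\label{sect:introduction}
Many security proofs in quantum cryptography start by making the state of $n$ systems permutation invariant, so that general attacks can be reduced to i.i.d.\ ones \cite{renner,ckr}. The standard tool is the symmetric twirl
\[
 \overline{\cU}:=\frac1{n!}\sum_{\pi\in S_n}\cU_\pi,\qquad \cU_\pi(\cdot):=U^\pi(\cdot){U^\pi}^\dagger,
\]
where $U^\pi$ permutes the tensor factors. If the systems are shared by distant parties $A$ and $B$, both have to apply the same permutation. If it must be hidden from an adversary, they pay for it with secret key.

Boche, Jan\ss en and Saeedinaeeni \cite{bjs} studied the distributions on $S_n$ which reproduce the twirl exactly, called symmetric weighted designs. For systems of dimension $d$ they placed the least entropy rate of such a design between $\log d$ and $4\log d$. Already the lower bound exhausts the randomness that the systems can supply, and their paper ends with a call for more efficient symmetrizing protocols.

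A bound on designs cannot decide whether such protocols exist. The parties may measure, talk, add private noise and sacrifice a few systems. They need not reproduce the twirl either. It is enough that the output is always invariant and that honest sources are left intact. Within a single laboratory these demands can be met without permuting anything, by compressing the input to $O(\log n)$ qubits and expanding it again. The question is what can be done across two laboratories.

In Section \ref{sect:bounds} we define the key cost of this task for a set $\fI$ of honest single-copy states. We allow vanishing error and unlimited public discussion, but no shared entanglement. We prove
\begin{equation}\label{eq:main}
 2\sup\{S(\sigma):\ \sigma\in\operatorname{int}\fI,\ \sigma\text{ separable}\}\ \le\ \Cost(\fI)\ \le\ 2\sup\{S(\sigma):\ \sigma\in\fI\}.
\end{equation}
The upper bound gives cheap protocols for sources with little noise. The lower bound applies to arbitrary separable operations. It follows from our main result, Theorem \ref{thm:rigidity}: near an interior separable state, a protocol which preserves i.i.d.\ sources has to pass almost every input system coherently to some output position. This theorem is proved in Section \ref{sect:rigidity}.

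Section \ref{sect:applications} draws the consequences. The bounds in (\ref{eq:main}) coincide for open sets of separable states and for universal protocols. Error-free universal protocols are necessarily designs. Finally, we determine the quantum memory which two separated parties need to store an open set of separable sources. We do not obtain a matching converse when the largest entropy in $\fI$ is approached only by entangled states.

\emph{Related work:}
The randomness needed for twirls has been studied for random unitary implementations, both exact \cite{girard} and approximate \cite{lancien}. Wakakuwa \cite{wakakuwa} treated a fixed state under a tensor product representation, and the key cost of preparing states is the subject of \cite{hsdw}. The value $2S(\sigma)$ is known as the cost of decoupling a source from its purification by random unitaries \cite{gpw}. Our upper bound combines standard sampling and postselection tools. The new point is the converse for protocols with communication and free private noise.

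Operations which exactly preserve a family of states, with no locality constraint, were classified by Koashi and Imoto \cite{ki}. Global compression of i.i.d.\ sources is developed in \cite{yce,ybch}. Our proof borrows two classical ideas. One is pinning, that is, conditioning on a few random coordinates \cite{montanari,rt,eldan,em}. The other is to pass from nearly orthogonal independent vectors to nearly orthogonal subspaces, as in work on the gap Hamming problem \cite{cr,sherstov}.

\section{Bounds for symmetrizing protocols}\label{sect:bounds}
Let $\cH=\cH_A\otimes\cH_B$ with finite dimensions $d_A,d_B\ge2$, and put $d:=d_Ad_B$. We write $S$, $H$ and $D$ for the von Neumann, Shannon and relative entropy, all to base 2. Interiors and neighbourhoods refer to the set of all states on $\cH$, and $\fI$ is a nonempty set of such states.

\begin{definition}\label{def:instrument}
A \emph{local instrument} from $n$ to $n'$ systems is a finite family $(\cA_m\otimes\cB_m)_m$ whose sum $\Lambda$ is trace preserving. Here $\cA_m$ is a completely positive map from operators on $\cH_A^{\otimes n}$ to operators on $\cH_A^{\otimes n'}$, and likewise for $\cB_m$. The instrument is \emph{$\epsilon$-faithful on $\fI$} if $(1-\epsilon)n\le n'\le n$ and
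\[
 \|\Lambda(\tau^{\otimes n})-\tau^{\otimes n'}\|_1\le\epsilon\qquad(\tau\in\fI).
\]
\end{definition}

\begin{definition}\label{def:protocol}
An \emph{$(n,L,\epsilon)$-symmetrizing protocol for $\fI$} is a local instrument which is $\epsilon$-faithful on $\fI$, has outcomes $m=(k,t)$ with $k\in\{1,\dots,L\}$, and satisfies
\begin{equation}\label{eq:symm}
 \sum_t\big\|\big((\Lambda_t-\overline{\cU}\circ\Lambda_t)\otimes\id_R\big)(\rho)\big\|_1\le\epsilon,\qquad \Lambda_t:=\sum_k\cA_{k,t}\otimes\cB_{k,t},
\end{equation}
for every system $R$ and every state $\rho$ on $\cH^{\otimes n}\otimes\cH_R$. We denote by $\Cost(\fI)$ the infimum of $\limsup_n\frac1n\log L_n$ over all sequences of $(n,L_n,\epsilon_n)$-symmetrizing protocols with $\epsilon_n\to0$.
\end{definition}

The index $k$ is the key, $t$ is the public transcript, and the adversary holds $t$ and $R$. Every finite protocol of local operations and classical communication (LOCC) assisted by a key is a local instrument, because each party applies a completely positive map once $k$ and $t$ are fixed. Private randomness is absorbed in these maps and is not charged.

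We use four standard facts.
\begin{itemize}
\item[(F1)] \emph{Schur--Weyl duality and spectrum estimation} \cite{kw,cm}. We have $\cH^{\otimes n}=\bigoplus_\lambda\mathcal Q_\lambda\otimes\mathcal P_\lambda$, with at most $(n+1)^d$ summands and inequivalent irreducible representations $\mathcal P_\lambda$ of $S_n$. Moreover $\sum_\lambda\dim\mathcal Q_\lambda\le(n+1)^{d^2}$ and $\dim\mathcal P_\lambda\le2^{nH(\lambda/n)}$. The projection $\Pi_\lambda$ onto a summand satisfies $\tr\Pi_\lambda\tau^{\otimes n}\le(n+1)^{d^2}2^{-nD(\lambda/n\|\operatorname{spec}\tau)}$. The channel $\overline{\cU}$ factors through the system $\bigoplus_\lambda\mathcal Q_\lambda$.
\item[(F2)] \emph{Postselection} \cite{ckr}. Every permutation invariant state on $\cH^{\otimes n}$ is at most $(n+1)^{d^2}$ times a mixture of states $\tau^{\otimes n}$.
\item[(F3)] \emph{Matrix Chernoff bound} \cite{aw,tropp}. If $Z_1,\dots,Z_L$ are i.i.d.\ $r\times r$ matrices with $0\le Z_k\le r$ and $\E Z_k=1$, then $\frac1L\sum_kZ_k\ge1-\gamma$ fails with probability at most $re^{-\gamma^2L/(2r)}$, for $0<\gamma<1$.
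\item[(F4)] \emph{Continuity of conditional entropy} \cite{winter}. If two states of $XY$ differ by at most $2\gamma\le2$ in trace norm, their values of $S(X|Y)$ differ by at most $2\gamma\log\dim X+(1+\gamma)H_2(\frac{\gamma}{1+\gamma})$, where $H_2$ is the binary entropy.
\end{itemize}

\begin{theorem}\label{thm:upper}
For every $\fI$ we have $\Cost(\fI)\le2\sup_{\sigma\in\fI}S(\sigma)$. This bound is achieved by LOCC protocols with a uniform key.
\end{theorem}
\begin{proof}
Let $s$ be the supremum and fix $\theta>0$. The parties publicly choose a uniformly random set of $\lceil\sqrt n\rceil$ systems, measure each with local informationally complete measurements, and announce the results. The outcome distributions of the states with $S(\tau)\le s$ and of those with $S(\tau)\ge s+\theta$ form disjoint compact sets. The parties accept if the empirical distribution is closer to the first set, or if the second set is empty. On i.i.d.\ inputs from either class, this test errs with probability $e^{-\Omega(\sqrt n)}$, uniformly in $\tau$.

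Let $n'=n-\lceil\sqrt n\rceil$. On rejection the parties output $n'$ copies of a fixed product state. On acceptance they permute the remaining systems by $\pi_k$, where $k$ is the key and the list $\pi_1,\dots,\pi_L$ is chosen below. For any list, the protocol is $o(1)$-faithful on $\fI$.

On $\cH^{\otimes n'}$ let $\Pi$ be the sum of the $\Pi_\lambda$ with $H(\lambda/n')\le s+2\theta$. Consider the event that the test accepts and the remaining systems are found in the range of $1-\Pi$. On input $\tau^{\otimes n}$ it has probability $e^{-\Omega(\sqrt n)}$. This follows from the test if $S(\tau)\ge s+\theta$, and from (F1) otherwise. The effect operator of the event is permutation invariant. By (F2), its probability on any input is therefore at most some $\delta_n\to0$.

Regard $U^\pi\Pi$ as a vector $v_\pi$, and let $J$ be the average of $v_\pi v_\pi^\dagger$ over $S_{n'}$. This is the Choi operator of $\overline{\cU}(\Pi\cdot\Pi)$, and by (F1) its rank $r$ is at most $(n+1)^d2^{2n(s+2\theta)}$. Since $J$ commutes with left multiplication by permutations, $v_\pi^\dagger J^{-1}v_\pi$ does not depend on $\pi$, so it equals its average $r$. Apply (F3) to $J^{-1/2}v_\pi v_\pi^\dagger J^{-1/2}$ on the support of $J$, with $\gamma=1/n$ and $L=\lceil2n^2r\ln(2r)\rceil$. We obtain a list for which
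\[
 \Big(\frac1L\sum_k\cU_{\pi_k}-\Big(1-\frac1n\Big)\overline{\cU}\Big)(\Pi\cdot\Pi)
\]
is completely positive. Hence $\frac1L\sum_k\cU_{\pi_k}$ and $\overline{\cU}$ differ by at most $2/n$ in trace norm on states supported in the range of $\Pi$, with any side information.

By the gentle measurement lemma, the accepted part of the state, including $t$ and $R$, is within $2\sqrt{\delta_n}$ of its compression by $\Pi$. The rejected part is exactly invariant. So the left side of (\ref{eq:symm}) is at most $4\sqrt{\delta_n}+2/n$. The key rate is at most $2s+4\theta$, and $\theta$ was arbitrary.
\end{proof}

We turn to the converse.

\begin{theorem}\label{thm:lower}
If $\sigma$ is separable and lies in the interior of $\fI$, then $\Cost(\fI)\ge2S(\sigma)$.
\end{theorem}

Call $\sigma$ \emph{strictly separable} if it has a finite decomposition
\begin{equation}\label{eq:decomp}
 \sigma=\sum_uq(u)\rho_u,\qquad \rho_u=\rho_u^A\otimes\rho_u^B,
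\end{equation}
with $q(u)>0$ and all $\rho_u$ of full rank. Weak depolarizing noise on both sides makes any separable state strictly separable, and every interior separable state arises in this way.

Fix purifications $\phi_u^A\in\cH_A\otimes\cH_A$ and $\phi_u^B\in\cH_B\otimes\cH_B$ of $\rho^A_u$ and $\rho^B_u$, and put $\phi_u:=\phi^A_u\otimes\phi^B_u$. Given a local instrument from $n$ to $n$ systems, consider the following experiment. Draw $\bu\sim q^n$, prepare $\phi_\bu:=\phi_{u_1}\otimes\dots\otimes\phi_{u_n}$, keep the purifying systems $R_1,\dots,R_n$, and apply the instrument. Let $\omega$ be the state of the outputs $O_1,\dots,O_n$ and the $R_i$, conditioned on $\bu$ and the outcome $m$. The number
\[
 e(i,j):=1-\langle\phi_{u_i},\omega_{O_jR_i}\phi_{u_i}\rangle
\]
is the entanglement infidelity with which input $i$ has arrived at output $j$. It depends on $(m,\bu)$.

\begin{theorem}[Rigidity]\label{thm:rigidity}
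Let $\sigma$ be strictly separable. There is a constant $C$, depending only on the decomposition (\ref{eq:decomp}), such that the following holds for all $n\ge1$ and $0<\epsilon\le1$. If a local instrument from $n$ to $n$ systems is $\epsilon$-faithful on $\{\tau:\|\tau-\sigma\|_1\le\sqrt{\epsilon/n}\}$, then there are permutations $\pi_{m,\bu}\in S_n$ with
\[
 \E\,\frac1n\sum_{i=1}^ne\big(i,\pi_{m,\bu}(i)\big)\le C\epsilon^{1/40}.
\]
\end{theorem}

If $\sigma$ is a product state of full rank, one label $u$ suffices and the permutation depends only on $m$. Note that the hypothesis involves no reference system, whereas the conclusion says that entanglement with the references is preserved.

We postpone the proof and first extract the entropic consequence. Write $\cA_m=\tr_{E_A}X_m(\cdot)X_m^\dagger$ and $\cB_m=\tr_{E_B}Y_m(\cdot)Y_m^\dagger$ with local environments $E_A,E_B$. Put $V_m:=X_m\otimes Y_m$ and $E:=E_AE_B$, and discard outcomes with $V_m=0$. Let $M$ be a classical register holding $m$. For $F\in\{A,B,AB\}$, let $O^F$ be the corresponding part of the output $O$.

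\begin{proposition}\label{prop:entropy}
Let $\sigma$ be strictly separable. Consider local instruments on $n$ systems which are $\epsilon_n$-faithful on a fixed neighbourhood of $\sigma$, where $\epsilon_n\to0$. On input $\sigma^{\otimes n}$,
\[
 S(O^F|EM)\ge nS(\sigma_F)-o(n)\qquad(F\in\{A,B,AB\}).
\]
\end{proposition}
\begin{proof}
We first reduce to $n'=n$. Append $n-n'$ copies of $\sigma$ to the output. To prepare each, draw a label $u$, include it in $m$, and prepare $\phi_u$ with its purifying half in $E$. The result is a local instrument. The appended systems contribute a nonpositive amount to $S(O^F|EM)$, so it suffices to treat this instrument. Since $\sigma$ has full rank, $D(\tau\|\sigma)=O(\|\tau-\sigma\|_1^2)$. By Pinsker's inequality, the new instrument is $O(\sqrt{\epsilon_n})$-faithful on the ball of radius $n^{-1/2}$ around $\sigma$ for large $n$. Thus Theorem \ref{thm:rigidity} applies with error $o(1)$.

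For a product state $\varrho=\varrho_1\otimes\dots\otimes\varrho_n$ of full rank put $\|Z\|_\varrho:=\|Z\varrho^{1/2}\|_2$ and
\[
 e_\varrho(i,j):=\min_Z\ \|V_m-Z\|_\varrho^2\big/\|V_m\|_\varrho^2 .
\]
The minimum runs over tensor products of the identity from input $i$ to output $j$ with an arbitrary operator on the remaining systems. Applied to the product of minimal purifications of the $\varrho_l$, these $Z$ give exactly the vectors in which $O_jR_i$ carries the purification of $\varrho_i$. So $e_\varrho(i,j)$ is the entanglement infidelity for input $\varrho$ and outcome $m$. In particular $e(i,j)=e_{\rho_\bu}(i,j)$, where $\rho_\bu:=\bigotimes_l\rho_{u_l}$.

Let $\rho_\bu^{(i)}$ be $\rho_\bu$ with its $i$th factor replaced by $\sigma$. Each of these two states is bounded by a constant multiple of the other. Hence $e(i,j)$ and $e_{\rho_\bu^{(i)}}(i,j)$ agree up to a factor independent of $n$. Fix a small $\gamma>0$ and call $(i,j)$ a \emph{link} if $e_{\rho_\bu^{(i)}}(i,j)\le\gamma$. This property depends on $m$ and $\bu_{-i}:=(u_l)_{l\ne i}$, but not on $u_i$.

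The vectors $\phi_u$ are entangled between system and reference. Therefore the projections onto two of them, placed on distinct pairs which share a system, have no common fixed vector. Their sum has norm bounded away from $2$. For small $\gamma$, each output $j$ thus belongs to at most one link. By Theorem \ref{thm:rigidity} and Markov's inequality, the expected number of outputs without a link is $o(n)$.

Put $N_j:=(i,\bu_{-i})$ if $(i,j)$ is a link, and $N_j:=\bot$ if there is none. An event $\{M=m,N_j=(i,\mathbf v)\}$ of positive probability equals $\{M=m,\bu_{-i}=\mathbf v\}$. Conditioned on it, the state of $OE$ is proportional to $V_m\rho_\bu^{(i)}V_m^\dagger$. By the definition of a link, this state is within $2\sqrt\gamma$ in trace norm of a product of $\sigma$ on $O_j$ with a state of all other systems. Write $O^F_{-j}$ for the systems $O^F_l$ with $l\neq j$. Strong subadditivity and (F4) give
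\[
 S(O^F|EM)\ge\sum_jS(O_j^F|O^F_{-j}EMN_j)\ge n\big(S(\sigma_F)-O(\gamma^{1/4})\big)-2\log d\sum_j\Pr[N_j=\bot].
\]
The last sum is $o(n)$, and $\gamma$ can be taken arbitrarily small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By continuity of $S$ we may assume that $\sigma$ is strictly separable. Run an $(n,L_n,\epsilon_n)$-protocol on a purification of $\sigma^{\otimes n}$ with reference $R$, and write $M=KT$. Given $M$, the state of $OER$ is pure, so $S(OR|M)=S(E|M)$ and $S(R|M)=S(OE|M)$. Therefore
\begin{align*}
 \log L_n&\ge I(K;OR|T)=S(O|T)+S(R|T)-I(O;R|T)-S(OR|M)\\
 &\ge S(O|M)+S(OE|M)-S(E|M)-I(O;R|T)\\
 &\ge 2S(O|EM)-I(O;R|T).
\end{align*}
If $\overline{\cU}$ is applied to $O$, then $I(O;R|T)\le2d^2\log(n+1)$ by (F1) and data processing. By (\ref{eq:symm}) and (F4), the actual state has $I(O;R|T)=o(n)$. Proposition \ref{prop:entropy} completes the proof.
\end{proof}

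\section{Rigidity of faithful protocols}\label{sect:rigidity}
The proof of Theorem \ref{thm:rigidity} has three parts. Faithfulness forces the protocol to conserve collective observables up to an error much smaller than their fluctuations. The product form of each outcome then splits this joint conservation law into linear relations on the side of $A$ and complementary relations on the side of $B$. Finally, noncommutativity shows that both sets of relations can hold only if inputs and outputs are paired.

Throughout, $C$ denotes constants which depend only on (\ref{eq:decomp}). We may assume that $\epsilon$ is smaller than any such constant. For $b>0$ let
\[
 f_b(z):=\max\{-b,\min\{z,b\}\},\qquad g_b(z):=z-f_b(z).
\]
Both functions are nondecreasing and $1$-Lipschitz.

\begin{lemma}[Conservation]\label{lem:conservation}
Assume the hypothesis of Theorem \ref{thm:rigidity}. Let $h$ be Hermitian on $\cH$ with $\|h\|\le1$. Put $G:=n^{-1/2}\sum_j(h_j-\tr\sigma h)$, $\rho:=\sigma^{\otimes n}$ and $b:=\epsilon^{-1/4}$. Then
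\[
 \sum_m\big\|\big(f_b(G)V_m-V_mG\big)\rho^{1/2}\big\|_2^2\le C\epsilon^{1/4},\qquad
 \tr\big[\Lambda(\rho)\,1_{\{|G|>b\}}\big]\le C\epsilon .
\]
\end{lemma}
\begin{proof}
In the state $\rho$, the observable $G$ is centred and, by Hoeffding's inequality, subgaussian uniformly in $n$. In particular $\tr\rho\,G^4\le C$. Together with faithfulness at $\sigma$, this gives the second claim.

Let $t:=\sqrt\epsilon/8$, and let $\tau$ be the state proportional to $e^{th/\sqrt n}\sigma e^{th/\sqrt n}$. Then $\|\tau-\sigma\|_1\le2(e^{2t/\sqrt n}-1)\le\sqrt{\epsilon/n}$, and $\tau^{\otimes n}$ is proportional to $e^{tG}\rho e^{tG}$. The subgaussian bound gives $\|(e^{tG}-1-tG)\rho^{1/2}\|_2\le Ct^2$. With $\dot\rho:=G\rho+\rho G$, which is traceless, it follows that $\|\tau^{\otimes n}-\rho-t\dot\rho\|_1\le Ct^2$. Faithfulness at $\sigma$ and $\tau$ now yields
\[
 \|\Lambda(\dot\rho)-\dot\rho\|_1\le2\epsilon/t+Ct\le C\sqrt\epsilon .
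\]
With $f:=f_b(G)$, the sum in the first claim equals
\[
 \tr f^2\Lambda(\rho)-\tr f\Lambda(\dot\rho)+\tr G^2\rho\ \le\ \tr\rho\,(f-G)^2+b^2\epsilon+Cb\sqrt\epsilon .
\]
Since $(f-G)^2\le G^4/b^2$, this is at most $C\epsilon^{1/4}$.
\end{proof}

A \emph{spin triple} consists of operators $A^1,A^2,A^3$, not necessarily Hermitian, such that $[A^1,A^2]=\mathrm iA^3$ and its cyclic versions hold, and $\sum_\mu(A^\mu)^2$ is a scalar which is at least $3/4$. The next lemma says that a dominant spin in a linear relation can be cancelled only by a single partner with nearly the same coefficient.

\begin{lemma}[Pairing]\label{lem:pairing}
Let $(A^\mu_l)_\mu$ be spin triples on at least two distinct tensor factors $l$, with $\|A_l^\mu\|\le a$. Let $\psi$ be a unit vector and $0<\xi\le1/2$. Suppose that complex numbers $c_l$ satisfy
\[
 c_i=1,\qquad\sum_{l\ne i}|c_l|^2\le1+\xi,\qquad\Big\|\sum_lc_lA^\mu_l\psi\Big\|\le\xi^4\quad(\mu=1,2,3).
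\]
Then there is $j\ne i$ with $|c_j-1|\le C\xi$ and $\|(A^\mu_i+A^\mu_j)\psi\|\le C\xi$ for all $\mu$. Here $C$ depends only on $a$.
\end{lemma}
\begin{proof}
Put $\Theta^\mu_p:=\sum_lc_l^pA_l^\mu$, so that $[\Theta_p^1,\Theta_r^2]=\mathrm i\Theta^3_{p+r}$ and cyclically. As $\sum_l|c_l|^2\le5/2$, there are constants $C_p$, depending only on $p$ and $a$, with
\[
 \|\Theta^\mu_p\|\le C_p\quad(p\ge2),\qquad\|[\Theta_1^{\mu\dagger},\Theta_p^\nu]\|\le C_p\quad(p\ge1).
\]
Hence $\|\Theta_1^{\mu\dagger}\psi\|^2\le\|\Theta_1^\mu\psi\|^2+C_1\le C$, and then $\|\Theta_1^{\mu\dagger}\Theta_p^\nu\psi\|\le C$ for $p=2,3$. Writing $\Theta_2^3$ as a commutator gives
\[
 \|\Theta_2^3\psi\|^2\le|\langle\Theta_1^{1\dagger}\Theta_2^3\psi,\Theta_1^2\psi\rangle|+|\langle\Theta_1^{2\dagger}\Theta_2^3\psi,\Theta_1^1\psi\rangle|\le C\xi^4 ,
\]
and the same holds for the other two components. In the same way,
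\[
 \|\Theta_3^3\psi\|^2\le|\langle\Theta_1^{1\dagger}\Theta_3^3\psi,\Theta_2^2\psi\rangle|+|\langle\Theta_2^{2\dagger}\Theta_3^3\psi,\Theta_1^1\psi\rangle|\le C\xi^2 .
\]
For $p\ge2$, each component of $\Theta_{p+2}$ is a commutator of bounded components of $\Theta_2$ and $\Theta_p$. After enlarging $C_p$, induction gives $\|\Theta_p^\mu\psi\|\le C_p\xi$ for all $p\ge2$.

Let $j\ne i$ maximize $|c_j|$. The remaining coefficients satisfy $|c_l|^2\le3/4$ and
\begin{equation}\label{eq:rest}
 \sum_{l\ne i,j}|c_l|^2\le\xi+1-|c_j|^2\le\xi+2|1-c_j| .
\end{equation}
Since $\|\sum_\mu(A_i^\mu)^2\psi\|\ge3/4$, some $\mu$ has $\|A^\mu_i\psi\|\ge1/(4a)$. Apply the identity
\[
 \Theta^\mu_{p+1}-c_j\Theta^\mu_p=(1-c_j)A^\mu_i+\sum_{l\ne i,j}c_l^p(c_l-c_j)A^\mu_l
\]
to $\psi$. This gives
\[
 \frac{|1-c_j|}{4a}\le(C_{p+1}+2C_p)\xi+3a\,(3/4)^{p/2-1}\big(\xi+2|1-c_j|\big).
\]
Fix $p$ with $6a(3/4)^{p/2-1}\le1/(8a)$. Then $|1-c_j|\le C\xi$. By (\ref{eq:rest}), $\|\Theta_2^\mu-A^\mu_i-A^\mu_j\|\le C\xi$ for every $\mu$, which proves the second claim.
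\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigidity}]
Put $\eta:=\epsilon^{1/8}$ and $b:=\epsilon^{-1/4}$.

\emph{Step 1: the conservation law for a fixed outcome.}
Given $(m,\bu)$, the normalization of $V_m\phi_\bu$ is a product $\alpha\otimes\beta$ of unit vectors on the two sides. Apart from its environment, each side consists of $2n$ \emph{sites}: $n$ outputs and $n$ references. Put $s_l:=1$ for an output and $s_l:=-1$ for a reference.

Let $J_A^\mu$ and $J_B^\mu$ be the Hermitian spin matrices of the irreducible representations of $\mathfrak{su}(2)$ on $\cH_A$ and $\cH_B$. As $\phi_u^A$ has full Schmidt rank, there are unique operators $\hat J^\mu_u$ on the reference with
\begin{equation}\label{eq:kernel}
 (J_A^\mu\otimes1+1\otimes\hat J_u^\mu)\,\phi_u^A=0\qquad(\mu=1,2,3).
\end{equation}
They are simultaneously similar to the matrices $-(J_A^\mu)^{\mathsf T}$, and so they form a spin triple. By Schur's lemma, $\phi_u^A$ spans the common kernel of the three operators in (\ref{eq:kernel}). Let $A_l^\mu$ be $J_A^\mu$ acting on $l$ if $l$ is an output, and $\hat J^\mu_{u_i}$ acting on $l$ if $l$ is the $i$th reference. Define $B^\mu_l$ in the same way. All these operators have norm at most $C$.

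For $\mu,\nu\in\{1,2,3\}$ let $G^{\mu\nu}$ be the observable of Lemma \ref{lem:conservation} for $h=J_A^\mu\otimes J_B^\nu/d$. By (\ref{eq:kernel}) and its analogue for $B$,
\[
 (G^{\mu\nu}V_m-V_mG^{\mu\nu})\phi_\bu=Q^{\mu\nu}V_m\phi_\bu,\qquad Q^{\mu\nu}:=\frac1{d\sqrt n}\sum_ls_lA_l^\mu\otimes B_l^\nu .
\]
Since $\sigma^{\otimes n}=\sum_\bu q^n(\bu)\rho_\bu$, the first claim of Lemma \ref{lem:conservation} reads
\begin{equation}\label{eq:cons}
 \E\big\|\big(Q^{\mu\nu}-g_b(G^{\mu\nu})\big)\,\alpha\otimes\beta\big\|^2\le C\eta^2 ,
\end{equation}
where $G^{\mu\nu}$ acts on the outputs.

\emph{Step 2: removing the tail.}
The term $g_b(G^{\mu\nu})$ is rarely nonzero, but it may have a large second moment. We remove it by operations which keep the product form.

Measuring $J_A^\mu/d_A$ and $J_B^\nu/d_B$ on all outputs gives vectors $x,y\in[-1,1]^n$ which are independent given $(m,\bu)$. The value of $G^{\mu\nu}$ is $\langle x,y\rangle/\sqrt n$ minus a constant. This is the setting of Lemma \ref{lem:pinning} in the Appendix, which uses a random set of at most $2\eta n$ outputs with a permutation invariant law. As $6\eta\le1$, we can draw three \emph{disjoint} sets $W_1,W_2,W_3$ of outputs, each with that law, independently of $(m,\bu)$. Let $W$ be their union.

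For each $\nu$, measure $B^\nu_l$ at all $l\in W_\nu$, and let $w_\nu$ consist of $W_\nu$ and these results. Let $\beta_\nu$ be the normalized vector obtained from $\beta$ by conditioning on $w_\nu$ alone. Let $\beta_*$ be obtained by conditioning on all three. From now on, expectations include the $w_\nu$.

Let $\chi_{\mu\nu}$ be the spectral projection, on the outputs of $A$, onto those $x$ for which the conditional mean of $g_b(G^{\mu\nu})^2$ given $(m,\bu,x,w_\nu)$ is at most $1$. Lemma \ref{lem:pinning}, Jensen's inequality and the second claim of Lemma \ref{lem:conservation} give
\begin{equation}\label{eq:tail}
 \E\|(1-\chi_{\mu\nu})\alpha\|^2+\E\|\chi_{\mu\nu}\,g_b(G^{\mu\nu})\,\alpha\otimes\beta_\nu\|^2\le C(\epsilon/\eta^2)^{1/3}=C\eta^2 .
\end{equation}
The measurement on $W_\nu$ commutes with $Q^{\mu\nu}$ and $G^{\mu\nu}$, so (\ref{eq:cons}) also holds with $\beta_\nu$ in place of $\beta$. Combining it with (\ref{eq:tail}), we obtain
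\begin{equation}\label{eq:L2}
 \E\|\chi_{\mu\nu}\,Q^{\mu\nu}\,\alpha\otimes\beta_\nu\|^2\le C\eta^2 .
\end{equation}

\emph{Step 3: splitting the law between the parties.}
For a positive semidefinite $2n\times2n$ matrix $N$ and a tuple $v=(v_l)$ of vectors, write
\[
 N[v]:=\sum_{k,l}N_{kl}\langle v_k,v_l\rangle=\langle v,(N\otimes1)v\rangle .
\]
Operators act on tuples entrywise. Define
\[
 v^\mu_l:=s_lA_l^\mu\alpha,\qquad\Gamma^\nu_{kl}:=\langle B_k^\nu\beta_\nu,B_l^\nu\beta_\nu\rangle,\qquad\Gamma:=\sum_\nu\Gamma^\nu,\qquad P:=\Gamma(\Gamma+\eta)^{-1}.
\]
Then (\ref{eq:L2}) says that $\E\,\Gamma^\nu[\chi_{\mu\nu}v^\mu]\le C\eta^2n$. Moreover, by operator monotonicity of the inverse,
\[
 0\le P\le1,\qquad P\le\Gamma/\eta,\qquad1-P\le N^\nu:=\eta(\Gamma^\nu+\eta)^{-1}\le1 .
\]

For fixed $\mu$, the projections $\chi_{\mu\nu}$ commute with each other and with all $A^\mu_l$. Let $\chi$ be their product. Then
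\[
 P[v^\mu]=P[\chi v^\mu]+P[(1-\chi)v^\mu]\le\frac1\eta\sum_\nu\Gamma^\nu[\chi_{\mu\nu}v^\mu]+Cn\sum_\nu\|(1-\chi_{\mu\nu})\alpha\|^2 .
\]
Thus $\E\,P[v^\mu]\le C\eta n$.

On the other side put $z^\nu_l:=B_l^\nu\beta_*$ for $l\notin W$, and $z_l^\nu:=0$ for $l\in W$. Condition on $m$, $\bu$, $w_\nu$ and the three sets, which fixes $N^\nu$. The other two measurements act inside $W$. Hence for $k,l\notin W$, the conditional mean of $\langle z^\nu_k,z^\nu_l\rangle$ is $\Gamma^\nu_{kl}$. With a bar denoting entrywise conjugation, the conditional mean of $\overline{N^\nu}[z^\nu]$ is therefore
\[
 \overline{N^\nu}\big[(1_{\{l\notin W\}}B_l^\nu\beta_\nu)_l\big]\le2\tr(N^\nu\Gamma^\nu)+C|W|\le C\eta n .
\]
Thus $\E\,(1-\overline P)[z^\nu]\le C\eta n$.

For $0\le N\le1$ we have $\sum_k\|\sum_lN_{kl}v_l\|^2=N^2[v]\le N[v]$. The two bounds therefore give $\E\sum_i\Delta_i\le C\eta n$, where $i$ runs over the reference sites and
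\[
 \Delta_i:=\sum_\mu\Big\|\sum_lP_{il}s_lA_l^\mu\alpha\Big\|^2+\sum_\nu\Big\|\sum_{l\notin W}(\delta_{il}-\overline{P_{il}})B_l^\nu\beta_*\Big\|^2 .
\]
Put $\xi:=\eta^{1/10}$ and call $i$ \emph{good} if $\Delta_i\le\xi^8$. By Markov's inequality, the expected fraction of references which are not good is at most $C\xi^2$.

\emph{Step 4: each good reference has a partner.}
Let $i$ be good and $p:=P_{ii}$. From $P^2\le P$ we get
\begin{equation}\label{eq:row}
 \sum_{l\ne i}|P_{il}|^2\le p(1-p)\le1/4 .
\end{equation}
If $p\ge1/2$, apply Lemma \ref{lem:pairing} to $\alpha$, with $2\xi$ in place of $\xi$ and $c_l=s_is_lP_{il}/p$. Some $c_j$ with $j\ne i$ is then within $C\xi$ of $1$, so (\ref{eq:row}) forces $(1-p)/p\ge1-C\xi$. If $p\le1/2$, apply the lemma to $\beta_*$ with the coefficients $(\delta_{il}-\overline{P_{il}})/(1-p)$, $l\notin W$. This forces $p/(1-p)\ge1-C\xi$. In both cases $|p-1/2|\le C\xi$.

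Consequently Lemma \ref{lem:pairing} applies to \emph{both} relations, with a constant multiple of $\xi$ in place of $\xi$. It gives sites $j,j'\ne i$, with $j'\notin W$, such that
\[
 |s_is_jP_{ij}-\tfrac12|\le C\xi,\qquad|P_{ij'}+\tfrac12|\le C\xi .
\]
For small $\xi$, (\ref{eq:row}) shows that $j=j'$. Comparing signs gives $s_j=-s_i$, so $j$ is an output. The lemma also gives
\begin{equation}\label{eq:pair}
 \|(A^\mu_i+A^\mu_j)\alpha\|\le C\xi,\qquad\|(B^\mu_i+B^\mu_j)\beta_*\|\le C\xi\qquad(\mu=1,2,3).
\end{equation}
Let $\Phi^A_{ij}$ and $\Phi^B_{ij}$ project the output $j$ and the reference $i$ onto $\phi^A_{u_i}$ and $\phi^B_{u_i}$. The common kernel in (\ref{eq:kernel}) is one-dimensional, and there are finitely many labels $u$. So (\ref{eq:pair}) implies
\begin{equation}\label{eq:fid}
 \|(1-\Phi^A_{ij})\alpha\|^2\le C\xi^2,\qquad\|(1-\Phi^B_{ij})\beta_*\|^2\le C\xi^2 .
\end{equation}

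\emph{Step 5: the permutation.}
Each $\phi_u^A$ is entangled. Hence there is a constant $\gamma_0>0$ with $\Phi^A_{ij}+\Phi^A_{i'j'}\le2-2\gamma_0$ whenever two distinct pairs share a site. The pairs with $\|(1-\Phi^A_{ij})\alpha\|^2<\gamma_0$ therefore form a partial matching between references and outputs. Extend it to a permutation $\pi=\pi_{m,\bu}$. It is determined by $\alpha$ and $\bu$, and does not depend on the auxiliary measurements. By (\ref{eq:fid}), the partner of every good $i$ is $\pi(i)$.

Given $(m,\bu)$ and sets with $\pi(i)\notin W$, the mean of $\|\Phi^B_{i\pi(i)}\beta_*\|^2$ equals $\|\Phi^B_{i\pi(i)}\beta\|^2$. So (\ref{eq:fid}) shows that both $\|\Phi^A_{i\pi(i)}\alpha\|^2$ and $\|\Phi^B_{i\pi(i)}\beta\|^2$ are at least $(1-C\xi^2)\Pr[i\text{ good}\mid m,\bu]$. Their product is $1-e(i,\pi(i))$. Averaging over $i$, $m$ and $\bu$ bounds the mean infidelity by $C\xi^2=C\epsilon^{1/40}$.
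\end{proof}

\section{Communication-theoretic implications}\label{sect:applications}
Theorems \ref{thm:upper} and \ref{thm:lower} together give a single-letter formula.

\begin{corollary}\label{cor:cost}
If $\fI$ is an open set of separable states, or contains a neighbourhood of the maximally mixed state, then
\[
 \Cost(\fI)=2\sup_{\sigma\in\fI}S(\sigma).
\]
In particular, universal symmetrization, where $\fI$ consists of all states, costs $2\log(d_Ad_B)$ secret bits per system.
\end{corollary}

For universal protocols, the obstacle found in \cite{bjs} is thus intrinsic to the task. Public discussion, private randomness and the sacrifice of $o(n)$ systems give no saving in rate over a random list of permutations. The absence of entanglement is essential. With $2n\log d_A$ ebits, $A$ could teleport her systems to $B$ and receive them back after he has twirled them privately.

The situation improves if only sources with little noise have to be preserved. Let $\fI$ consist of the two-qubit states with fidelity at least $0.99$ to a fixed Bell state. Their entropy is at most $H_2(0.01)+0.01\log3<0.1$. By Theorem \ref{thm:upper}, fewer than $0.2$ secret bits per pair make every input invariant, compared with $4$ bits in the universal case. The hashing protocol \cite{bdsw} extracts more than $0.9$ ebits per pair from these sources.

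The cost is discontinuous in the parties' knowledge of the source. For a single product state $\sigma$ it is zero, since they can discard the input and prepare fresh copies. For any neighbourhood of $\sigma$, however small, it is at least $2S(\sigma)$.

Next we show that for error-free protocols, the restriction to designs in \cite{bjs} loses no generality.

\begin{corollary}\label{cor:exact}
Suppose that a local instrument satisfies $\Lambda(\tau^{\otimes n})=\tau^{\otimes n}$ for all states $\tau$. Then $\cA_m\otimes\cB_m=p_m\,\cU_{\pi_m}$ for some probabilities $p_m$ and permutations $\pi_m$. If also (\ref{eq:symm}) holds with $\epsilon=0$, then the distribution of $\pi_{k,t}$ given any transcript $t$ is a symmetric weighted design.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:rigidity} to the maximally mixed state and let $\epsilon\to0$. There are finitely many choices of $(\pi_m)_m$, so one of them has infidelity zero. The Choi operator of each $\cA_m\otimes\cB_m$ is then proportional to that of $\cU_{\pi_m}$. Exact invariance gives $\sum_kp_{k,t}\,\cU_{\pi_{k,t}}=\overline{\cU}\circ\Lambda_t=(\sum_kp_{k,t})\,\overline{\cU}$.
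\end{proof}

The last application does not involve secrecy. In a \emph{local storage scheme}, the parties use LOCC to encode their systems into quantum memories $Q_A$ and $Q_B$, one in each laboratory, and into classical memories of arbitrary finite size. Later they decode by LOCC. We require the composition to be $o(1)$-faithful on $\fI$. With global operations, $O(\log n)$ qubits would suffice, by (F1) or \cite{yce,ybch}.

\begin{corollary}\label{cor:storage}
Let $\fI$ be an open set of separable states. Every sequence of local storage schemes satisfies
\[
 \liminf_{n\to\infty}\frac1n\log\dim Q_F\ge\sup_{\sigma\in\fI}S(\sigma_F)\qquad(F=A,B),
\]
and both bounds can be approached simultaneously.
\end{corollary}
\begin{proof}
Refine the outcomes of the composition so that each side has a single Kraus operator which factors through its memory. This does not change $\Lambda$, and it makes $E$ trivial. Given $m$, the state of $O^F$ has rank at most $\dim Q_F$, so $\log\dim Q_F\ge S(O^F|M)$. Now apply Proposition \ref{prop:entropy} to the strictly separable states, which are dense in $\fI$. The rates are achieved by universal compression \cite{jhhh} in each laboratory separately.
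\end{proof}

\section{Conclusion}\label{sect:conclusion}
For two parties without shared entanglement, preserving an open set of separable i.i.d.\ sources forces a protocol to act on them essentially by reordering the systems. This determines the key cost of symmetrization for such sets and for universal protocols. Rates below the universal one are available whenever the entropy of the honest sources is bounded away from its maximum.

Our converse uses separability when it conditions on the labels $\bu$. We do not know whether Theorem \ref{thm:upper} is optimal for small neighbourhoods of entangled states. We also prove no strong converse, and the exponent in Theorem \ref{thm:rigidity} has not been optimized. Corollary \ref{cor:exact} reduces error-free universal symmetrization to designs, but it does not determine their least entropy.

\section*{Appendix: Pinning and rare events}
Fix $n$ and $0<\eta\le1$, and put $r:=\lceil\eta n\rceil$. Let $I_1,I_2,\dots$ be independent and uniform on $\{1,\dots,n\}$, and let $t^*$ be independent of them and uniform on $\{r-1,\dots,2r-2\}$. The set $W:=\{I_1,\dots,I_{t^*}\}$ has at most $2\eta n$ elements, and its law is permutation invariant.

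The following lemma says that revealing the coordinates in $W$ exposes the rare large values of a linear statistic. The covariance estimate at the start of the proof is the coordinate version of a known bound \cite{eldan,em}.

\begin{lemma}\label{lem:pinning}
Let $x,y$ be independent random vectors with finitely many values in $[-1,1]^n$, independent of the indices above. Let $G=\langle x,y\rangle/\sqrt n-c$ for a constant $c$. Put $Z:=g_b(G)$ and $\delta:=\Pr[|G|>b]$. Then
\[
 \E\min\big\{1,\ \E[Z^2\mid x,W,y_W]\big\}\le16\,(\delta/\eta^2)^{1/3}.
\]
\end{lemma}
\begin{proof}
We may assume $0<\delta\le\eta^2$. Let $\cF_t$ be generated by $x$ and the pairs $(I_s,y_{I_s})$ with $s\le t$. The conditional covariance matrix $\Sigma_t:=\Cov(y|\cF_t)$ does not depend on $x$. Let $\overline\Sigma_t$ be its mean.

Since $\Var(y_i|\cF_t)\le1$, linear regression shows that revealing $y_i$ lowers the conditional variance of $\langle v,y\rangle$ by at least $(\Sigma_tv)_i^2$ on average, for every $v\in\mathbb R^n$. Averaging over $i$ and using Jensen's inequality gives $\overline\Sigma_{t+1}\le\overline\Sigma_t-\overline\Sigma_t^{\,2}/n$. Now $\|\overline\Sigma_0\|\le n$, and $z-z^2/n\le z/(1+z/n)$ for $z\ge0$, where the right side is increasing. By induction $\|\overline\Sigma_t\|\le n/(t+1)$. In particular $\E\Var(G|\cF_{r-1})\le n/r\le1/\eta$.

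Resample $y$ conditionally on $\cF_{r-1}$, and let $Z'$ be the resulting value of $Z$. Then $\E(Z-Z')^2\le2/\eta$, because $g_b$ is $1$-Lipschitz, and $\Pr[Z\ne Z']\le2\delta$. For $Z_0:=Z-\E[Z|\cF_{r-1}]$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:L1}
 \E|Z_0|\le\E|Z-Z'|\le2\sqrt{\delta/\eta}.
\end{equation}

We test $Z_0$ against a bounded martingale. For $r-1\le t\le2r-2$ put
\[
 D_t:=r^{-1/2}\,x_{I_{t+1}}\big(y-\E[y|\cF_t]\big)_{I_{t+1}} .
\]
These are martingale differences with $|D_t|\le2$ and $\sum_t\E D_t^2\le1$. For $a\ge1$, let $\mathcal E_t\in\cF_t$ be the event that all partial sums of $D_{r-1},\dots,D_{t-1}$ have modulus at most $a$. The maximal inequality gives $\Pr[\mathcal E_t]\ge1-a^{-2}$, and by construction $|\sum_t1_{\mathcal E_t}D_t|\le a+2$.

Averaging over $I_{t+1}$ turns $D_t$ into $(rn)^{-1/2}(G-\E[G|\cF_t])$. Therefore
\[
 \sqrt{rn}\;\E[Z_0D_t|\cF_t]=\Cov(Z,G|\cF_t)\ge\Var(Z|\cF_t).
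\]
The inequality holds because $Z$ and $G-Z$ are nondecreasing functions of $G$, and so have nonnegative covariance. Multiply by $1_{\mathcal E_t}$, sum over the $r$ values of $t$, and use (\ref{eq:L1}) and $r\ge\eta n$. This gives $\E[1_{\mathcal E_{t^*}}\Var(Z|\cF_{t^*})]\le2(a+2)\sqrt\delta/\eta$. With $a=(\eta^2/\delta)^{1/6}$ we conclude that
\[
 \E\min\{1,\Var(Z|\cF_{t^*})\}\le a^{-2}+6a\sqrt\delta/\eta=7(\delta/\eta^2)^{1/3}.
\]

Outside an event of probability at most $2\delta$, we have $\Pr[Z\ne0|\cF_{t^*}]\le1/2$. In that case $\E[Z^2|\cF_{t^*}]\le2\Var(Z|\cF_{t^*})$ by Cauchy--Schwarz. Finally, the conditional law of $Z$ given $\cF_{t^*}$ is its law given $(x,W,y_W)$. The claim follows since $\delta\le(\delta/\eta^2)^{1/3}$.
\end{proof}

\end{document}
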